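# Minimal Sampling Sizes for Density Estimation in Continuous Time Stochastic Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A strictly stationary process with marginal density $f\in B^s_{p,q}$, $1\le p\le2$, $s>1/p$, is sampled at $n$ instants of $[0,T]$. Under conditions on its bivariate densities, Leblanc proved that the mean integrated square error $O(1/T)$ is attained with $n\asymp T^{1+1/(2s')}$ regular or random instants, where $s'=s-1/p+1/2$. Under the same conditions we reduce this size to $T^{1+1/(2s)}$, both for the uniform random design and for a suitable irregular deterministic design. No design, even a sequential one, can do with fewer observations. For the regular design, on the other hand, every estimator needs order $T^{1+1/(2s')}$ observations. Thus for $p<2$ regular sampling loses a power of $T$. The smaller size suffices on the regular grid when the process is Markov with a positive density.

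## 1 Introduction

Let $(X_t,\ t\ge0)$ be a real strictly stationary process with marginal density $f$. We estimate $f$ on $I=[-K,K]$, and the loss is the square of the norm $\|\cdot\|_{2,K}$ of $L_2(I)$. The density lies in a ball of $B^s_{p,q}$, where throughout
$$1\le p\le2,\qquad 1\le q\le\infty,\qquad s>1/p,\qquad s'=s-1/p+1/2 .$$
These conditions give $s'>1/2$ and $s'\le s<2s'$.

It has been known since Castellana and Leadbetter [CL] that the "full rate" $1/T$ is attainable when a sufficiently irregular path is observed on the whole of $[0,T]$. Leblanc [Le] asked how many observations $X_{t_1},\dots,X_{t_n}$ are needed to keep this rate. She considered two designs:

- the **regular design** $t_i=iT/n$;
- the **uniform random design**, in which the $t_i$ are i.i.d., uniform on $[0,T]$ and independent of the process.

Her Theorems 2 and 3 show that $n=[T^{1+1/(2s')}]$ suffices for a linear wavelet estimator. They assume condition **C2** of Section 2 for the first design and the weaker condition **C1** for the second. This size is minimal for the upper bound obtained there, which leaves open whether other estimators or designs can do better.

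We use the following estimator. Let $\varphi_{j,k},\psi_{j,k}$, $j\ge j_*$, be the wavelets on $I$ described in the Appendix. Let $j_0\ge j_*$ be the smallest integer with $2^{j_0}\ge n^{1/(2s+1)}$, and put
$$j_1=\lceil j_0s/s'\rceil,\qquad \lambda_j=(j-j_0+1)\,2^{(j-j_0)/2}\,n^{-1/2},\qquad \mathrm{th}_\lambda(x)=\mathrm{sign}(x)(|x|-\lambda)_+ .$$
Given an empirical measure $\hat\mu$ of the sample, define
$$f^*=\sum_k\hat\mu(\varphi_{j_0,k})\varphi_{j_0,k}+\sum_{j=j_0}^{j_1-1}\sum_k\mathrm{th}_{\lambda_j}\big(\hat\mu(\psi_{j,k})\big)\psi_{j,k}. \tag{1}$$

We determine the order of the smallest $n$ for which some estimator attains the full rate, uniformly over the processes satisfying **C1** or **C2**. The answer has no logarithmic factors.

| | regular design | best deterministic design | uniform random design | best sequential design |
|---|---|---|---|---|
| **C2** | $T^{1+1/(2s')}$ | $T^{1+1/(2s)}$ | $T^{1+1/(2s)}$ | $T^{1+1/(2s)}$ |
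| **C1** | no $n$ suffices | no $n$ suffices | $T^{1+1/(2s)}$ | $T^{1+1/(2s)}$ |

The size $T^{1+1/(2s)}$ is attained by (1). It improves on [Le] by a power of $T$ whenever $p<2$. For $p=1$ and $s$ near 1, the exponent falls from nearly $2$ to nearly $3/2$.

Sampling schemes that keep the full rate have also been studied for kernel estimators by Bosq [Bo] and by Blanke and Pumo [BP], for projection estimators by Comte and Merlevède [CM2], and for histograms and frequency polygons by Lejeune [Lej]. The closest lower bound we know is due to Amorino and Gloter [AG]. For regularly sampled scalar diffusions with a density of Hölder smoothness $\beta\ge3$, they identify the pointwise rate $1/T+n^{-2\beta/(2\beta+1)}$. In that setting a linear estimator is optimal, and the distinction between $s$ and $s'$ does not arise.

For independent data, the passage from $s'$ to $s$ by thresholding is due to Donoho, Johnstone, Kerkyacharian and Picard [DJKP]. Thresholds that grow with $j-j_0$ and avoid logarithmic losses are used by Delyon and Juditsky [DJ]. Thresholding also appears in the simulations of [Le], without a risk bound. Results on nonlinear estimators for dependent sequences, such as [CM1] and [GW], rely on mixing or weak dependence assumptions which control more than second moments.

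The difficulty here is that **C1** and **C2** concern only pairs $(X_0,X_u)$, so that higher moment bounds have to come from the design. Our lower bound shows that the regular design cannot supply them. We construct a deterministic design that does, simultaneously for all the processes considered. The construction adapts chaining arguments for random convolutions from compressed sensing [RV], [KMR], [MRW].

Section 2 states the assumptions and Section 3 gives examples. The theorems are in Section 4 and their proofs in Section 5. The Appendix lists the standard results that we use.

## 2 Assumptions

All processes are measurable and strictly stationary. We suppose that $X_0$ has a density $f$ with $\|f\|_{B^s_{p,q}(\mathbb R)}\le M$. Since $s>1/p$, these densities are uniformly bounded. For $u>0$ the pair $(X_0,X_u)$ has a density $f_u(x,y)$, measurable in $(u,x,y)$, and we write $g_u=f_u-f\otimes f$. Fix $A>0$ and a nonnegative, nonincreasing, integrable function $\pi$ on $]0,\infty[$.

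**C1:** $\displaystyle\sup_{(x,y)\in I^2}\int_0^\infty|g_u(x,y)|\,du\le A$.

**C2:** $\displaystyle\sup_{(x,y)\in I^2}|g_u(x,y)|\le\pi(u)$ for all $u>0$.

These are the conditions of [Le], with the bound in **C1** read as uniform on $I^2$, the form used in variance estimates. We denote by $\mathcal P_1$ and $\mathcal P_2$ the corresponding classes of processes. If $\|\pi\|_1\le A$, then $\mathcal P_2\subset\mathcal P_1$.

For the lower bounds only, we make two assumptions of nondegeneracy.

- There is a compactly supported $C^\infty$ density $f^0$, positive on $I$, with $\|f^0\|_{B^s_{p,q}}<M$. This holds when $M$ is large enough.
- $\pi(0+)=\infty$. This is necessary for $\mathcal P_2$ to contain a process with $P(X_0\in I)>0$, because a measurable stationary process is continuous in probability.

We always take $T\ge1$ and $n\ge1$. The positive constants $C,c$ may depend on the parameters of the classes and on the wavelet basis. They do not depend on $n$, $T$, the design or the process.

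## 3 Examples

Section 3 of [Le] gives **C2** for stationary solutions of $dX_t=b(X_t)dt+\sigma(X_t)dW_t$ under ellipticity, recurrence and smoothness conditions, called **D1** and **D2** there. These processes are Markov and have a continuous positive density. When this density lies in $B^s_{p,q}$, all our upper bounds apply to them.

Another example from [Le] is $dX_t=-\mathrm{sign}(X_t)dt+dW_t$. Its invariant density $e^{-2|x|}$ belongs to $B^2_{1,\infty}$, so that $s=2$ and $s'=3/2$. The size $T^{4/3}$ given by [Le] becomes $T^{5/4}$.

The classes $\mathcal P_1$ and $\mathcal P_2$ also contain processes far from diffusions. Our lower bounds use such processes. They are statements about these classes, and we do not claim them for the subclass of diffusions.

## 4 Main Results

Put $r_n=n^{-2s/(2s+1)}$. The expectation $\mathbb E$ is taken over the process and, when it is random, the design.

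**Theorem 1** *For the uniform random design and $\hat\mu(h)=n^{-1}\sum_{i=1}^nh(X_{t_i})$, the estimator (1) satisfies*
$$\sup_{\mathcal P_1}\mathbb E\|f^*-f\|_{2,K}^2\le C\Big(\frac1T+r_n\Big).$$
*In particular, $n=[T^{1+1/(2s)}]$ gives the bound $C/T$.*

Under **C2** the same result holds for a fixed design.

**Theorem 2** *Let $N=n2^{j_1-j_0}$. There is a set $S\subset\{1,\dots,N\}$ with at most $n$ elements, depending neither on $T$ nor on the process, such that the estimator (1) with $\hat\mu(h)=\frac2n\sum_{i\in S}h(X_{iT/N})$ satisfies*
$$\sup_{\mathcal P_2}\mathbb E\|f^*-f\|_{2,K}^2\le C\Big(\frac1T+r_n\Big).$$

In a *sequential design*, each $t_i\in[0,T]$ is a measurable function of the previous observations and of an auxiliary variable independent of the process. The instants need not increase. All the designs above are of this kind.

**Theorem 3** *For every sequential design of size $n$ and every estimator $\hat f$,*
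$$\sup_{\mathcal P_2}\mathbb E\|\hat f-f\|_{2,K}^2\ge c\Big(\frac1T+r_n\Big).$$
*The same holds over $\mathcal P_1$.*

For the regular design, the exponent $s'$ cannot be removed by a nonlinear estimator.

**Theorem 4** *With the infimum taken over all estimators based on $X_{T/n},X_{2T/n},\dots,X_T$,*
$$c\Big(\frac1T+n^{-\frac{2s'}{2s'+1}}\Big)\le\inf_{\hat f}\sup_{\mathcal P_2}\mathbb E\|\hat f-f\|_{2,K}^2\le C\Big(\frac1T+n^{-\frac{2s'}{2s'+1}}\Big).$$

The upper bound here is essentially Proposition 1 of [Le]; the new part is the lower bound. The next result shows that **C2** cannot be replaced by **C1** in Theorem 2.

**Theorem 5** *For all $n$ and $T$, all deterministic $t_1,\dots,t_n\in[0,T]$ and every estimator $\hat f$ based on $X_{t_1},\dots,X_{t_n}$,*
$$\sup_{\mathcal P_1}\mathbb E\|\hat f-f\|_{2,K}^2\ge c.$$

Theorems 1 to 5 give the table of the Introduction. For Markov processes, the smaller size suffices on the regular grid.

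**Theorem 6** *Let $(X_t)\in\mathcal P_2$ be Markov, with $f\ge c_0>0$ on $I$, and let $n\le T^{1+1/(2s)}$. The estimator (1) with $\hat\mu(h)=n^{-1}\sum_{i=1}^nh(X_{iT/n})$ satisfies*
$$\mathbb E\|f^*-f\|_{2,K}^2\le Cr_n,$$
*where $C$ also depends on $c_0$. In particular, $n=[T^{1+1/(2s)}]$ gives the bound $C/T$.*

**Remark:** With diffusions in mind, Leblanc suggested that irregular deterministic designs would bring no gain. Theorem 6 is in line with this. Over the class defined by **C2**, however, Theorems 2 and 4 show that they gain a power of $T$ for every $p<2$. The set $S$ is obtained by the probabilistic method and is not explicit. As in [Le], the procedures use the values of $s$ and $p$.

## 5 Proofs

### 5.1 Upper bounds

Write $\mu(h)=\int hf$ and $\beta_{j,k}=\mu(\psi_{j,k})$. Let $\mathcal H$ be the set of basis functions appearing in (1). For $h\in\mathcal H$, the letter $j$ denotes its level. The definitions of $j_0,j_1$ and the inequality $s'>1/2$ give
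$$2^{j_0}/n\le Cr_n,\qquad 2^{-2j_1s'}\le r_n,\qquad 2^{j_1}\le Cn. \tag{2}$$
Theorems 1, 2 and 6 will follow from one proposition.

**Proposition 1** *Suppose that $\hat\mu(h)-\mu(h)=d(h)+e(h)$ for $h\in\mathcal H$, where*
$$\sum_{h\in\mathcal H}\mathbb E\,d(h)^2\le C\Big(\frac1T+r_n\Big), \tag{3}$$
$$\mathbb E(|e(h)|-\lambda)_+^2\le C\Big(\frac1{n^2\lambda^2}+\frac{2^{-j}r_n}{j_1+1}\Big)\quad\text{for all }h\in\mathcal H,\ \lambda>0. \tag{4}$$
*Then $\mathbb E\|f^*-f\|_{2,K}^2\le C(1/T+r_n)$.*

Since $(|x|-\lambda)_+\le x^2/\lambda$, condition (4) holds whenever $\mathbb E\,e(h)^4\le C/n^2$.

**Proof of Proposition 1:** If $|z|\le\lambda$, then $\mathrm{th}_\lambda(\beta+z)$ lies between $0$ and $\beta$, and within $2\lambda$ of $\beta$. As $\mathrm{th}_\lambda$ is 1-Lipschitz, it follows that
$$|\mathrm{th}_\lambda(\beta+d+e)-\beta|\le|d|+(|e|-\lambda)_++\min(|\beta|,2\lambda).$$
For the scaling coefficients we use $|d+e|\le|d|+(|e|-\lambda_{j_0})_++n^{-1/2}$. By Parseval's identity, the risk is at most a constant times
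$$\sum_{h\in\mathcal H}\mathbb E\,d(h)^2+\frac{2^{j_0}}n+\sum_{h\in\mathcal H}\mathbb E(|e(h)|-\lambda_j)_+^2+\sum_{j=j_0}^{j_1-1}\sum_k\min(\beta_{j,k}^2,\lambda_j^2)+\sum_{j\ge j_1}\sum_k\beta_{j,k}^2 .$$
The first two terms are bounded by (3) and (2). By (4), the third is at most
$$C\frac{2^{j_0}}n\sum_{i\ge0}(i+1)^{-2}+Cr_n\le Cr_n .$$
For the fourth, use $\min(\beta^2,\lambda^2)\le|\beta|^p\lambda^{2-p}$ and (W2) of the Appendix. This gives the bound
$$Cn^{-(1-p/2)}2^{-j_0s'p}\sum_{i\ge0}(i+1)^{2-p}2^{-i(sp+p-2)}\le Cr_n,$$
because $sp+p>2$ and $1-p/2+s'p/(2s+1)=2s/(2s+1)$. Since $p\le2$, (W2) bounds the last term by $C2^{-2j_1s'}\le Cr_n$. ∎

We shall compare $\hat\mu$ with one of the measures
$$\mu_T(h)=\frac1T\int_0^Th(X_t)\,dt,\qquad \mu_{N,T}(h)=\frac1N\sum_{i=1}^Nh(X_{iT/N}).$$
The following variance bounds are those of [Le]. We include the short proof.

**Lemma 1** *Let $h$ be bounded, measurable and zero outside $I$, and let $N\ge1$. Under **C1** and **C2** respectively,*
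$$\operatorname{Var}\mu_T(h)\le\frac{C\|h\|_1^2}T,\qquad \operatorname{Var}\mu_{N,T}(h)\le C\Big(\frac{\|h\|_2^2}N+\frac{\|h\|_1^2}T\Big). \tag{5}$$
*Under the same respective conditions,*
$$\sum_{h\in\mathcal H}\operatorname{Var}\mu_T(h)\le\frac CT,\qquad \sum_{h\in\mathcal H}\operatorname{Var}\mu_{N,T}(h)\le C\Big(\frac{2^{j_1}}N+\frac1T\Big). \tag{6}$$

**Proof of Lemma 1:** We have $\operatorname{cov}(h(X_0),h(X_u))=\iint h(x)h(y)g_u(x,y)\,dx\,dy$. Hence the first variance is at most $2A\|h\|_1^2/T$. The second is at most
$$\frac{\|f\|_\infty\|h\|_2^2}N+\frac{2\|h\|_1^2}N\sum_{i\ge1}\pi(iT/N),$$
and the sum is at most $\|\pi\|_1N/T$ by monotonicity. This proves (5).

The families $\mathcal H$ and $(\varphi_{j_1,k})_k$ are orthonormal bases of the same space. So the sums in (6) do not change when $\mathcal H$ is replaced by $(\varphi_{j_1,k})_k$. Now apply (5), with $\|\varphi_{j_1,k}\|_1^2\le C2^{-j_1}$. ∎

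**Proof of Theorem 1:** Take $d=\mu_T-\mu$ and $e=\hat\mu-\mu_T$. Condition (3) follows from (6). Given the path, the variables $h(X_{t_i})$ are i.i.d. with mean $\mu_T(h)$. Therefore
$$\mathbb E\,e(h)^4\le\frac3{n^2}\,\mathbb E\big[\mu_T(h^2)^2\big]+\frac{16}{n^3}\,\mu(h^4).$$
Since $\|h^2\|_1=1$, (5) gives $\mathbb E[\mu_T(h^2)^2]\le\|f\|_\infty^2+C/T\le C$. By (W1) and (2), $\mu(h^4)\le C2^j\le Cn$. Thus $\mathbb E\,e(h)^4\le C/n^2$, and Proposition 1 applies. ∎

For a deterministic design there is no conditional independence. Instead, stationarity lets us average over the translates of the design. The next lemma provides a set whose translates sample every sequence well on average. We write $|x|_r$ for the $\ell_r$ norm of a vector.

**Lemma 2** *Let $0<\varepsilon\le1$, $0<\rho\le1$ and $N\ge1$. There is a set $S\subset\{1,\dots,N\}$ with at most $2\rho N$ elements such that, for all $x\in\mathbb R^{2N}$ and $\lambda>0$,*
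$$\frac1N\sum_{u=1}^N\Big(\Big|\sum_{i=1}^N(1_S(i)-\rho)x_{u+i}\Big|-\lambda\Big)_+^2\le C_\varepsilon\Big(\frac{\rho^2|x|_2^4+\rho|x|_4^4}{\lambda^2}+N^{2\varepsilon-1}|x|_1^2\Big). \tag{7}$$
*The constant $C_\varepsilon$ depends only on $\varepsilon$.*

The proof uses Maurey's empirical method and chaining, as in [RV], [KMR] and [MRW]. We use a chain with a bounded number of links, which keeps logarithms out of the first term on the right of (7).

**Proof of Lemma 2:** Put
$$\ell=\log(9N),\qquad B=\{x\in\mathbb R^{2N}:|x|_1\le1\},\qquad |x|_*=\rho^{1/2}|x|_2+\rho^{1/4}|x|_4 .$$
By homogeneity in $(x,\lambda)$, it is enough to treat $|x|_1=1$. Let $H_x$ be the matrix $(x_{u+i})_{1\le u,i\le N}$. Up to a permutation of rows it is a submatrix of a circulant matrix of order $2N$ generated by $x$. Its Euclidean operator norm therefore satisfies
$$\|H_x\|\le\max_{\omega^{2N}=1}\Big|\sum_ax_a\omega^a\Big|\le|x|_1. \tag{8}$$

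*Step 1: nets.* Fix $x\in B$ and an integer $m\ge1$. Let $(\mathbf e_a)$ be the canonical basis. Let $\bar Z$ be the mean of $m$ independent vectors, each equal to $\mathrm{sign}(x_a)\mathbf e_a$ with probability $|x_a|$ and to $0$ with the remaining probability.

Consider the $4N$ real and imaginary parts of the sums $\sum_a(\bar Z_a-x_a)\omega^a$. By Hoeffding's inequality, each exceeds $\sqrt{2\ell/m}$ in absolute value with probability at most $2/(9N)$. By (8), some value $z$ of $\bar Z$ then satisfies $\|H_{x-z}\|\le2\sqrt{\ell/m}$.

As $x$ varies, there are at most $(4N+1)^m\le e^{\ell m}$ possible values $z$. In each nonempty compact set $\{x\in B:\|H_{x-z}\|\le2\sqrt{\ell/m}\}$, choose a point minimizing $|\cdot|_*$.

Set $b=\lceil N^\varepsilon\rceil+1$ and $k_*=\lceil1/\varepsilon\rceil$, so that $b^{k_*}\ge N$. For $1\le k\le k_*$, let $\mathcal N_k$ be the set of points chosen with $m=b^k$, and let $\mathcal N_0=\{0\}$. Then $\operatorname{card}\mathcal N_k\le e^{\ell b^k}$. For every $x\in B$ and $0\le k\le k_*$ there is $x^k\in\mathcal N_k$ with
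$$\|H_{x-x^k}\|\le4\sqrt{\ell/b^k},\qquad |x^k|_*\le|x|_* . \tag{9}$$
For $k\ge1$, let $\mathcal D_k$ be the set of $y\in\mathcal N_k-\mathcal N_{k-1}$ with $\|H_y\|\le8\sqrt{\ell/b^{k-1}}$. It has at most $e^{2\ell b^k}$ elements and contains every difference $x^k-x^{k-1}$.

*Step 2: choice of $S$.* Put each $i$ in $S$ independently with probability $\rho$, and let $\xi_i=1_S(i)-\rho$. For a fixed $y$,
$$\mathbb E|H_y\xi|_4^4\le N\big(3\rho^2|y|_2^4+\rho|y|_4^4\big)\le3N|y|_*^4 .$$
Let $F_y(\xi)$ be the Euclidean distance from $H_y\xi$ to the closed convex set $\{v:|v|_4^4\le6N|y|_*^4\}$. The function $F_y$ is convex and $\|H_y\|$-Lipschitz. By Markov's inequality, $0$ is a median of $F_y(\xi)$. Talagrand's inequality (Appendix), with $t=4\sqrt{\ell b^k}$, gives
$$P\big(F_y(\xi)>32\ell\sqrt b\big)\le4e^{-4\ell b^k},\qquad y\in\mathcal D_k .$$
The sum of these probabilities over all $k$ and $y$ is at most $4\sum_{k\ge1}9^{-2k}=1/20$. Also $P(\operatorname{card}S>2\rho N)\le1/2$. We can therefore fix $S$ with $\operatorname{card}S\le2\rho N$ and $F_y(\xi)\le32\ell\sqrt b$ for all $y\in\bigcup_k\mathcal D_k$.

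*Step 3: chaining.* For $|x|_1=1$, write
$$H_x\xi=\sum_{k=1}^{k_*}H_{x^k-x^{k-1}}\xi+H_{x-x^{k_*}}\xi .$$
By (9) and $|\xi|_2\le\sqrt N$, the last vector has Euclidean norm at most $4\sqrt\ell$. By (9) again, $|x^k-x^{k-1}|_*\le2|x|_*$. Applying Step 2 to each term of the sum, we obtain $H_x\xi=v+v'$ with
$$|v|_4\le2k_*(6N)^{1/4}|x|_*,\qquad |v'|_2\le32k_*\ell\sqrt b+4\sqrt\ell\le C_\varepsilon N^\varepsilon .$$
Finally $(|v_u+v'_u|-\lambda)_+^2\le2v_u^4/\lambda^2+2(v'_u)^2$. Averaging over $u$ gives (7). ∎

**Proof of Theorem 2:** Put $\kappa=(2-s/s')/(2s+1)$, which lies in $]0,1[$. Let $S$ be given by Lemma 2 with $\rho=n/(2N)$ and $\varepsilon=\kappa/5$. Take $d=\mu_{N,T}-\mu$ and $e=\hat\mu-\mu_{N,T}$. Since $2^{j_1}/N=2^{j_0}/n$, condition (3) follows from (6) and (2).

Fix $h\in\mathcal H$ and put $x_i=h(X_{iT/N})$ for $1\le i\le2N$. The instants after $T$ are used only in the proof. We have
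$$e(h)=\frac2n\sum_{i=1}^N(1_S(i)-\rho)x_i .$$
By strict stationarity, the law of this sum does not change when $x_i$ is replaced by $x_{u+i}$. We average over $1\le u\le N$ and apply (7) to each path, with threshold $n\lambda/2$. This gives
$$\mathbb E(|e(h)|-\lambda)_+^2\le\frac C{n^2}\Big(\frac{\rho^2\,\mathbb E|x|_2^4+\rho\,\mathbb E|x|_4^4}{n^2\lambda^2}+N^{2\varepsilon-1}\mathbb E|x|_1^2\Big).$$
Now $|x|_1=2N\mu_{2N,2T}(|h|)$ and $|x|_2^2=2N\mu_{2N,2T}(h^2)$. From (5), (W1) and $2^j\le Cn\le CN$, we get
$$\mathbb E|x|_1^2\le CN^22^{-j},\qquad \mathbb E|x|_2^4\le CN^2,\qquad \mathbb E|x|_4^4\le CN2^j\le CNn .$$
Hence
$$\mathbb E(|e(h)|-\lambda)_+^2\le\frac C{n^2\lambda^2}+C2^{-j}\frac{N^{1+2\varepsilon}}{n^2}.$$
Since $N\le Cn^2$, $2^{j_1-2j_0}\le2n^{-\kappa}$ and $j_1+1\le C\log(2n)$,
$$\frac{N^{1+2\varepsilon}}{n^2}=N^{2\varepsilon}\,2^{j_1-2j_0}\,\frac{2^{j_0}}n\le Cn^{-\kappa/5}r_n\le\frac{Cr_n}{j_1+1}.$$
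This proves (4), and Proposition 1 applies. ∎

**Proof of Theorem 6:** Put $\delta=T/n$. The hypothesis on $n$ gives $1/T\le r_n$ and $1/\delta\le n^{1/(2s+1)}\le\min(2^{j_0},n)$. For $h\in\mathcal H$, set
$$\tilde h=h-\frac{\mu(h)}{\mu(1_I)}1_I,\qquad e(h)=\hat\mu(\tilde h),\qquad d(h)=\mu(h)\Big(\frac{\hat\mu(1_I)}{\mu(1_I)}-1\Big).$$
Condition (3) follows from Bessel's inequality and from (5) applied to $1_I$. We have $\mu(\tilde h)=0$. Since $|\mu(h)|\le C2^{-j/2}$, the function $\tilde h$ still satisfies (W1). It remains to show that $\mathbb E\big(\sum_{i=1}^n\tilde h(X_{i\delta})\big)^4\le Cn^2$.

Expand the fourth power. Consider a term with distinct indices $i_1<\dots<i_\nu$ of multiplicities $m_1,\dots,m_\nu$, where $\sum_a m_a=4$. Put $u_a=(i_{a+1}-i_a)\delta$. By the Markov property, the expectation of this term is
$$\int_{I^\nu}f(x_1)\prod_{a=1}^\nu\tilde h(x_a)^{m_a}\prod_{a=1}^{\nu-1}\Big(f(x_{a+1})+\frac{g_{u_a}(x_a,x_{a+1})}{f(x_a)}\Big)dx .$$
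By (W1), $\prod_a\|\tilde h^{m_a}\|_1\le C2^{j(2-\nu)}$. The terms with $\nu=1$ thus contribute at most $Cn2^j\le Cn^2$.

Let $\nu\ge2$. The $a$-th transition factor is bounded by $C(1+\pi(u_a))$, whose sum over the values of $u_a$ is at most $C(n+1/\delta)\le Cn$. If $m_1=1$, the summand $f(x_2)$ of the first transition factor contributes zero, because $\mu(\tilde h)=0$. If $m_\nu=1$, the same holds for the summand $f(x_\nu)$ of the last factor. A factor reduced in this way is bounded by $C\pi(u_a)$, whose sum is at most $C/\delta\le C2^j$.

At least one factor can be reduced when $\nu=3$, and two when $\nu=4$. Summing also over $i_1$, the contribution for each $\nu\in\{2,3,4\}$ is at most
$$C2^{j(2-\nu)}\cdot n\cdot n\cdot2^{j(\nu-2)}=Cn^2 .$$
Proposition 1 now gives the result. ∎

### 5.2 Lower bounds

The three lower bounds use the same family of densities. Fix a $C^\infty$ density $\chi$ with compact support in $]0,1[$. Choose $0<\gamma\le1/2$ with $\gamma\|\chi\|_\infty/(2K)\le\min_If^0$.

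For $m\ge1$, divide $I$ into $2m$ equal intervals, indexed by $l=\pm1,\dots,\pm m$. Let $\chi_l$ be the density obtained by carrying $\chi$ affinely to the interval of index $l$. By the choice of $\gamma$,
$$\chi_0=\frac1{1-\gamma}\Big(f^0-\frac\gamma{2m}\sum_{l\ne0}\chi_l\Big)$$
is also a density. Let $Q_l$ be the quantile function of $\chi_l$, and let $D=\max_l\|\chi_l\|_\infty$. We call $0,\pm1,\dots,\pm m$ the *labels*.

For $\theta\in[-1,1]^m$, define a law on the labels by
$$w_\theta(0)=1-\gamma,\qquad w_\theta(\pm k)=\frac\gamma{2m}(1\pm\theta_k),$$
and put
$$f^\theta=\sum_lw_\theta(l)\chi_l=f^0+\frac\gamma{2m}\sum_{k=1}^m\theta_k(\chi_k-\chi_{-k}).$$
With $c_1=\gamma^2\|\chi\|_2^2/(2K)$, we have
$$\|f^\theta-f^{\theta'}\|_{2,K}^2=\frac{c_1}m|\theta-\theta'|_2^2,\qquad \|f^\theta-f^0\|_{B^s_{p,q}}\le Cm^{s-1/p}|\theta|_p . \tag{10}$$
The identity holds because the supports are disjoint. For the same reason, $\|f^\theta-f^0\|_{W^{r,p}}\le C_rm^{r-1/p}|\theta|_p$ for each integer $r\ge0$, and the inequality follows from (W3).

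We fix $0<a_0\le1/2$, independent of $m$, such that
$$m^{s-1/p}|\theta|_p\le a_0\quad\text{implies}\quad\|f^\theta\|_{B^s_{p,q}}\le M. \tag{11}$$

Below, $U,U',U_1,U_2,\dots$ are uniform on $[0,1[$, independent of each other and of all other ingredients. If $(\Lambda_i)_{i\in\mathbb Z}$ is a stationary sequence and $\tau>0$, then
$$L_t=\Lambda_{\lfloor t/\tau+U\rfloor} \tag{12}$$
is a measurable, strictly stationary process. The next lemma turns a process of labels into a process with bivariate densities.

**Lemma 3** *There are $\eta>0$ and a stationary measurable process $(V_t)$, depending only on $D$ and $\pi$, with the following property. Let $(L_t)$ be a stationary measurable process of labels with marginal law $w_\theta$, independent of $(V_t)$. Then $X_t=Q_{L_t}(V_t)$ is stationary with density $f^\theta$, and*
$$\|g_u\|_\infty\le\pi(u)\ \text{ for }u<\eta,\qquad g_u=\mathbb E[\chi_{L_0}\otimes\chi_{L_u}]-f^\theta\otimes f^\theta\ \text{ for }u\ge\eta .$$
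*In particular, **C2** holds if $(L_t)$ is given by (12) with $\tau\le\eta$ and pairwise independent $\Lambda_i$.*

**Proof of Lemma 3:** Choose $\eta=\eta_1>\eta_2>\cdots$ tending to $0$, with $\pi(\eta_k)\ge2^kD^2$. Let the $B_{k,i}$ be independent fair bits, and put
$$V_t=\sum_{k\ge1}2^{-k}B_{k,\lfloor t/\eta_k+U_k\rfloor}.$$
This process is stationary with uniform marginal law. Hence $(X_t)$ is stationary with density $f^\theta$. For $u\ge\eta$, the variables $V_0$ and $V_u$ are independent, which gives the formula for $g_u$.

Let $\eta_{k+1}\le u<\eta_k$. The digits of rank greater than $k$ of $V_0$ and $V_u$ are mutually independent fair bits, independent of the digits of lower rank. So $(V_0,V_u)$ has a constant density on each dyadic square of side $2^{-k}$. Each such square has probability at most $2^{-k}$, and the density is therefore at most $2^k$.

Given $(L_t)$, the pair $(X_0,X_u)$ then has a density at most $2^k\chi_{L_0}\otimes\chi_{L_u}$. Both $f_u$ and $f^\theta\otimes f^\theta$ take their values in $[0,2^kD^2]$. Thus $|g_u|\le2^kD^2\le\pi(\eta_k)\le\pi(u)$.

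In the case of the last assertion, $L_0$ and $L_u$ are independent for $u\ge\eta$, so that $g_u=0$ there. ∎

**Proof of Theorem 3:** Use Lemma 3 and (12), with $\tau=\eta$ and i.i.d. labels $\Lambda_i$ of law $w_\theta$. The laws of $U$, of $(V_t)$ and of the auxiliary variable of the design do not depend on $\theta$.

Given these variables and the labels already used, the label at an index $\lfloor t_i/\eta+U\rfloor$ not yet visited has law $w_\theta$. The sample can therefore be generated by drawing one new label each time a new index is visited. Consequently $\hat f$ has the law of a randomized function of $n'$ i.i.d. labels, where we may take either $n'=n$ or $n'=\lfloor T/\eta\rfloor+2$.

Suppose that $m^{2s+1}\le n'$. Put $a=a_0\sqrt{m/n'}\le1/2$, and let $\theta$ range over $\{-a,a\}^m$. By (11), all these processes belong to $\mathcal P_2$. For two vertices differing in one coordinate, the Kullback divergence between the laws of the $n'$ labels is
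$$n'\,\frac{\gamma a}m\log\frac{1+a}{1-a}\le\frac{2n'a^2}m\le\frac12 .$$
Let $\hat\theta$ be a vertex for which $f^{\hat\theta}$ is closest to $\hat f$. Then $\|f^{\hat\theta}-f^\theta\|_{2,K}\le2\|\hat f-f^\theta\|_{2,K}$. Assouad's lemma (Appendix) and (10) give
$$\max_\theta\mathbb E_\theta\|\hat f-f^\theta\|_{2,K}^2\ge\frac{c_1a^2}4=\frac{c_1a_0^2}4\,\frac m{n'} .$$

The choice $n'=n$, $m=\lfloor n^{1/(2s+1)}\rfloor$ gives the bound $cr_n$. For $m=1$, the number $\eta$ does not depend on $n$ or $T$, and $n'=\lfloor T/\eta\rfloor+2$ gives the bound $c/T$. This proves the result for $\mathcal P_2$. For $\mathcal P_1$, apply it with an unbounded $\pi$ such that $\|\pi\|_1\le A$. ∎

For the regular design, we construct pairwise independent labels of law $w_0$ which, with probability at least $1/4$, imitate an independent sample from a density with one extra spike. Let $\Theta_a=\{\pm a\mathbf e_k:1\le k\le m\}$.

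**Lemma 4** *Let $m\le n$, $0<a\le1$ and $a^2\le m^2/(4n)$. There is a stationary, pairwise independent sequence $(Y_i)_{i\in\mathbb Z}$ with marginal law $w_0$ such that, as measures,*
$$\operatorname{Law}(Y_1,\dots,Y_n)\ge\frac1{8m}\sum_{\theta\in\Theta_a}w_\theta^{\otimes n}.$$

**Proof of Lemma 4:** We define two laws on strings of $2n$ labels. Put $\Gamma(l,l')=\mathrm{sign}(l)\,\mathrm{sign}(l')\,1_{\{|l|=|l'|\}}$, with $\mathrm{sign}(0)=0$.

The first law is $P^+=\frac1{2m}\sum_{\theta\in\Theta_a}w_\theta^{\otimes2n}$. Under $P^+$, any two distinct coordinates have the joint law
$$w_0(l)w_0(l')\Big(1+\frac{a^2}m\Gamma(l,l')\Big).$$

To define the second law $P^-$, draw the absolute values of the labels independently, as under $w_0$. For each $k\ge1$, choose a uniform maximal matching of the $n_k$ positions with absolute value $k$. Give each matched pair the signs $(+,-)$ or $(-,+)$ with equal probability, and give an unmatched position a fair sign. All these choices are independent.

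Let $\varrho$ be the probability that two given positions are matched, given that both have absolute value $k$. By symmetry it depends neither on $k$ nor on the positions. Under $P^-$, any two distinct coordinates have the joint law
$$w_0(l)w_0(l')\big(1-\varrho\,\Gamma(l,l')\big).$$
Given also $n_k$, the matching probability is $\lfloor n_k/2\rfloor/\binom{n_k}2\ge1/n_k$. Jensen's inequality yields
$$\varrho\ge\frac1{2+(2n-2)\gamma/m}\ge\frac m{4n}\ge\frac{a^2}m .$$

Put $\alpha=\varrho/(\varrho+a^2/m)\ge1/2$. In the mixture $\alpha P^++(1-\alpha)P^-$ the terms in $\Gamma$ cancel, so its coordinates are pairwise independent with law $w_0$. Concatenate independent strings with this law, and shift the result by an independent integer uniform on $\{0,\dots,2n-1\}$. The sequence obtained is stationary and pairwise independent. With probability at least $\alpha/2\ge1/4$, the indices $1,\dots,n$ lie in a single string and this string was drawn from $P^+$. This gives the stated inequality. ∎

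**Proof of Theorem 4:** By (5), (W1) and (W2), the linear estimator $\sum_k\mu_{n,T}(\varphi_{j,k})\varphi_{j,k}$ has risk at most $C(2^j/n+1/T+2^{-2js'})$. The choice $2^j\asymp n^{1/(2s'+1)}$ gives the upper bound. The lower bound $c/T$ is contained in Theorem 3.

For the other term, take
$$m=\lfloor n^{1/(2s'+1)}\rfloor\le\sqrt n,\qquad a=a_0m/\sqrt n .$$
The conditions of Lemma 4 hold. For $\theta\in\Theta_a$ we have $m^{s-1/p}|\theta|_p=a_0m^{s'+1/2}/\sqrt n\le a_0$, so (11) applies.

Choose an integer $R$ such that $\tau=T/(nR)\le\eta$. We build $2m+1$ processes from (12) and Lemma 3, using the following label sequences.

- For $\theta\in\Theta_a$, the $\Lambda_i$ are i.i.d. with law $w_\theta$.
- For $\theta=0$, take independent copies $Y^{(0)},\dots,Y^{(R-1)}$ of the sequence of Lemma 4, and put $\Lambda_{iR+r}=Y^{(r)}_i$ for $0\le r<R$.

The second sequence is pairwise independent. It is also stationary, since a unit shift permutes the copies cyclically and shifts one of them. All $2m+1$ processes therefore belong to $\mathcal P_2$, with respective densities $f^\theta$.

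The observations are $X_{iT/n}=Q_{\Lambda_{iR}}(V_{iT/n})$. They arise from $(\Lambda_R,\dots,\Lambda_{nR})$ through a Markov kernel that does not depend on $\theta$. By Lemma 4, their laws $P_\theta$ satisfy $P_0\ge\frac1{8m}\sum_{\theta\in\Theta_a}P_\theta$. If $\mathcal R$ is the maximal risk of $\hat f$ over $\mathcal P_2$, then
$$5\mathcal R\ge\frac1{2m}\sum_{\theta\in\Theta_a}\mathbb E_\theta\Big(\|\hat f-f^0\|_{2,K}^2+\|\hat f-f^\theta\|_{2,K}^2\Big)\ge\frac{c_1a^2}{2m}=\frac{c_1a_0^2}2\,\frac mn,$$
where the second inequality uses (10). The last quantity is at least $cn^{-2s'/(2s'+1)}$. ∎

**Proof of Theorem 5:** Take $m=1$ and $\theta=\pm a_0$. We use Lemma 3 with an unbounded $\pi$ such that $\|\pi\|_1\le A/2$. Fix an integer $R\ge\max(2,20TD^2/A)$. By Dirichlet's theorem on simultaneous approximation, there is an integer $\omega\ge1$ with $\operatorname{dist}(\omega t_i,\mathbb Z)\le1/(8R)$ for all $i$.

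Let $(\Lambda_J)$ be i.i.d. labels of law $w_\theta$, indexed by $J\in\mathbb Z\times(\mathbb Z/R\mathbb Z)$. Put
$$J_t=\Big(\Big\lfloor\frac t{4T}+U\Big\rfloor,\ \lfloor R(\omega t+U')\rfloor\bmod R\Big),\qquad L_t=\Lambda_{J_t}.$$
A time shift rotates $U$ and $U'$ and translates the i.i.d. array, so $(L_t)$ is stationary.

By Lemma 3, $\|g_u\|_\infty\le D^2P(J_0=J_u)$ for $u\ge\eta$. The equality $J_0=J_u$ requires $u\le4T$ and $\operatorname{dist}(\omega u,\mathbb Z)\le1/R$. The set of such $u>0$ has measure at most $10T/R$. Hence
$$\int_0^\infty|g_u(x,y)|\,du\le\frac A2+\frac{10TD^2}R\le A,$$
and both processes belong to $\mathcal P_1$.

Suppose that $U<3/4$ and that the fractional part of $RU'$ lies in $]1/8,7/8[$. Then $J_{t_i}=J_0$ for all $i$. So all the labels $L_{t_i}$ equal $0$ with probability at least $\frac9{16}(1-\gamma)\ge\frac14$, and this event is independent of $(V_t)$. For both values of $\theta$, the law of the sample therefore dominates $\frac14\operatorname{Law}\big((Q_0(V_{t_i}))_{i\le n}\big)$. The sum of the two risks is then at least
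$$\tfrac18\|f^{a_0}-f^{-a_0}\|_{2,K}^2=c_1a_0^2/2 .$$
∎

## 6 Appendix: wavelets, Besov spaces and two inequalities

We use the orthonormal wavelets on $I$ of Cohen, Daubechies and Vial [CDV], with regularity and number of vanishing moments greater than $s$, extended by zero outside $I$. For $j\ge j_*\ge0$, the functions $\varphi_{j,k}$, $1\le k\le2^j$, span nested spaces whose union is dense in $L_2(I)$. The $\psi_{j,k}$, $1\le k\le2^j$, span the successive orthogonal complements. A function $h$ of level $j$ is bounded by $C2^{j/2}$ and has a support of length at most $C2^{-j}$. Therefore
$$\int|h|^m\le C2^{j(m/2-1)},\qquad m=1,2,3,4. \tag{W1}$$
The wavelet characterization of Besov spaces [GN, Section 4.3] gives
$$\Big(\sum_k\Big|\int f\psi_{j,k}\Big|^p\Big)^{1/p}\le C2^{-js'}\|f\|_{B^s_{p,q}}. \tag{W2}$$
For an integer $r>s$, the space $B^s_{p,q}(\mathbb R)$ is the real interpolation space $(L_p,W^{r,p})_{s/r,q}$ [BS, Chapter 5]. Hence
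$$\|g\|_{B^s_{p,q}}\le C\|g\|_p^{1-s/r}\|g\|_{W^{r,p}}^{s/r}. \tag{W3}$$

**Talagrand's inequality** [Led, Corollary 4.10]. Let $\xi$ have independent coordinates, each with values in an interval of length 1. Let $F$ be convex and $\sigma$-Lipschitz for the Euclidean norm, and let $m_F$ be a median of $F(\xi)$. Then $P(|F(\xi)-m_F|>\sigma t)\le4e^{-t^2/4}$ for all $t>0$.

**Assouad's lemma** [Ts, Theorem 2.12]. Consider laws indexed by the vertices of an $m$-dimensional cube. Suppose that the Kullback divergence between neighbouring vertices is at most $1/2$. Then every estimator of the vertex has maximal expected Hamming error at least $m/4$.
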